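# Provable Exploration through Misspecified Density Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-count bonuses are computed from a density model of the visited states and then handed to a value function that knows nothing about that model. Existing guarantees cover models that behave like a state aggregation, paired with an agent that plans in the same aggregation. We remove both restrictions. Every maximum-likelihood density model, however misspecified or nonconvex, has an *implicit abstraction*: the linear space of functions by which its members can be tilted. Suppose this abstraction determines the dynamics up to a multiplicative factor $\kappa$. We prove that fitted $Q$-iteration with a pseudo-count bonus and dithering then finds an $\epsilon$-optimal policy of the ground MDP. The sample size is polynomial in $\kappa$, in the dimensions of the density model and of a complete value class, and in the logarithm of the number of states. The reason is that pseudo-counts are confidence bounds for the *next* state, although in general not for the current one. We give a converse to this confidence bound. Finally, we show that a bonus computed from visited states alone cannot in general discover a suitable abstraction.

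## 1 Introduction

A reinforcement learning agent must gather the data from which it learns. When states can be enumerated, it can do so by adding to the reward a bonus that decays with the visit count, as in MBIE-EB (Strehl & Littman, 2008). In large domains counts are useless, since few states are seen twice. Bellemare et al. (2016) replaced them by *pseudo-counts*, which measure how much one more observation of a state would raise its probability under a density model.

Taïga, Courville & Bellemare (2018) analysed this method in finite time. They assume that the model tracks the empirical frequencies of the cells of a partition, and that the agent plans over those cells. The resulting policy is only as good as the partition. In practice the bonus is used with a separate, finer value function. For that case they obtained no theory, and they observed experimentally that success depends critically on $\epsilon$-greedy dithering.

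Our aim is to analyse that case, for general density models. The main result (Theorem 4) gives a polynomial sample complexity for any maximum-likelihood model whose implicit abstraction is compatible with the dynamics. The model need not approximate the distribution of visited states, and the value class need not represent the bonus. A multiplicative mismatch between the abstraction and the dynamics costs samples but causes no loss of optimality.

As a first step, we bound a pseudo-count by the count of every "soft cell" of the implicit abstraction. This is weaker than the usual optimism, which a log-linear model provides only when it is an aggregation. However, transition probabilities are nonnegative, so they can be compared with soft cells. A large pseudo-count therefore certifies that dithering has covered the *successors* of a state–action pair. The bonus pays for the regression error one step later, whatever the value class is.

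We then bound over-exploration by viewing the prediction gain as a generalization gap, and combine the two bounds. Finally, we show that accurate density estimation cannot replace compatibility.

## 2 Background and Notations

We consider an MDP with a finite state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, and pairs $\mathcal X=\mathcal S\times\mathcal A$. It has transition kernel $P(\cdot|x)$, initial distribution $\mu$, and rewards in $[0,1]$ with mean $r(x)$. The agent may reset at any time.

Policies may depend on the time step. The value $V^\pi$ is the expected sum of the first $H$ rewards, and $V^*=\max_\pi V^\pi$. We write $d^\pi$ for the law of the pair visited at a uniformly random step in $\{1,\dots,H\}$, and $\mathcal Tv=r+Pv$. The letter $c$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

### 2.1 Pseudo-counts

A *density model* is a closed set $\mathcal P$ of distributions on $\mathcal X$ that contains the uniform distribution. Its *dimension* $D$ is the VC dimension of the sets $\{x:\rho(x)\ge u\}$, for $\rho\in\mathcal P$ and $u\in\mathbb R$. We put $B=\log(e|\mathcal X|)$.

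Given data $x_1,\dots,x_n$, the fit $\rho_n$ maximizes $\sum_i\log\rho(x_i)$ over $\mathcal P$. Ties are broken by a fixed rule that ignores the order of the data. Let $\rho'_n(x)$ be the probability of $x$ under the fit to $x_1,\dots,x_n,x$. The prediction gain and the pseudo-count are

$$G_n(x)=\log\frac{\rho_n'(x)}{\rho_n(x)},\qquad \hat N_n(x)=\frac1{e^{G_n(x)}-1}.$$

Both lie in $[0,\infty]$ (Appendix A.1). This is the form used by Ostrovski et al. (2017). The original definition has an extra factor $1-\rho_n'(x)$. We cap the pseudo-count so that it lies in $[1,n]$:

$$\frac1{\bar N_n(x)}=\min\Big\{1,\ \frac1{\hat N_n(x)}+\frac1n\Big\}.$$

### 2.2 Dithering and value approximation

A *dithering kernel* $R(\cdot|x)$ is the law of the state reached by executing $x$ and then following a fixed routine, such as a random walk, for at most $\ell$ transitions in total.

To *collect a sample* with a policy $\pi$, the agent does the following.

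1. It runs $\pi$ up to a uniformly random step and records the pair $x\sim d^\pi$.
2. It dithers to $s\sim R(\cdot|x)$, takes a uniformly random action, and records that transition.
3. It resets, takes a uniformly random action, and records that transition too.

The pair $x$ goes to the density model, and the two transitions go to the value function. A sample costs at most $H+\ell+2$ transitions. The choice $R=P$ corresponds to a single $\epsilon$-greedy action.

Values are fitted in a closed class $\mathcal F\subseteq[0,2H]^{\mathcal X}$, under a completeness assumption of the usual kind.

**Assumption 1.** For some $L\ge1$ and all $u\in(0,1]$, the class $\mathcal F$ has a sup-norm $u$-net of size at most $(eH/u)^L$. It contains $\mathcal Tv$ for $v=0$ and for every
$$v(s)=\max_a\min\{H,\ g(s,a)+b(s,a)\},$$
where $g\in\mathcal F$ and $b$ is a bonus the algorithm can produce.

For tabular values, and for low-rank MDPs whose features are an unknown member of a finite set, the standard classes contain $\mathcal Tv$ for every $v:\mathcal S\to[0,H]$. In these cases the assumption does not involve the density model at all.

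## 3 The implicit abstraction of a density model

**Definition 1.** The *implicit abstraction* of $\mathcal P$ is the set $\mathcal V$ of functions $f:\mathcal X\to\mathbb R$ such that, for all $\rho\in\mathcal P$ and $t\in\mathbb R$, the distribution proportional to $\rho\,e^{tf}$ belongs to $\mathcal P$. A *soft cell* is an $f\in\mathcal V$ with values in $[0,1]$. Its *count* is $N_n(f)=\sum_{i\le n}f(x_i)$.

Tilts compose, so $\mathcal V$ is a linear space containing the constants. The sets $\{f\ge0\}$, $f\in\mathcal V$, are superlevel sets of tilts of the uniform distribution. Hence $\dim\mathcal V\le D$. Our algorithms never need to know $\mathcal V$.

**Example 1 (aggregations).** Let $\mathcal P$ consist of the distributions that are constant on the cells of a partition. This is the model in the experiments of Taïga et al. (2018). Here $\mathcal V$ is the space of functions that are constant on cells.

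**Example 2 (energy-based models).** Let $\mathcal P$ be the closure of the distributions proportional to $\exp(\theta^\top\psi(x)+u(x))$. Here $\theta\in\mathbb R^k$, and $u$ ranges over any class containing zero, for instance a neural network. Then $\mathcal V$ contains the coordinates of $\psi$.

We call $\mathcal P$ *log-linear* if it is the closure of the tilts of the uniform distribution by $\mathcal V$. A *count model of size $M$* is a log-linear model in which $\mathcal V$ is spanned by the indicators of $M$ possibly overlapping sets $C$, and

$$G_n(x)\le\sum_{C\ni x}\frac1{N_n(\mathbf 1_C)}.\tag{1}$$

Aggregations are count models. So are decomposable graphical models, with $M$ the total size of the clique tables. Indeed, their fit is a product of clique counts divided by $n$ and by separator counts (Lauritzen, 1996), which gives (1).

**Theorem 1.** *For every density model, data set, pair $x$ and soft cell $f$,*
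$$f(x)\le4\sqrt{\frac{1+N_n(f)}{\bar N_n(x)}}.$$

In particular, if $x\in C$ and $\mathbf 1_C\in\mathcal V$, then $\bar N_n(x)\le16(1+N_n(\mathbf 1_C))$. Taïga et al. found that pseudo-counts can exceed cell counts without bound, and corrected this for exact induced abstractions with a second model update. The term $1/n$ in $\bar N_n$ limits the excess to a constant factor for every maximum-likelihood model.

Theorem 1 concerns nonnegative functions. An optimistic analysis needs a bound on signed estimation errors, and this is rarely available.

**Proposition 1.** *For a log-linear model, the following are equivalent.*

1. *There is a finite $K$ such that, for all data, all $x$, and all $g\in\mathcal V$ with $\|g\|_\infty\le1$,*
$$|g(x)|\le K\sqrt{\frac{1+\sum_ig(x_i)^2}{\bar N_n(x)}}.$$
2. *The model is an aggregation.*

For example, fit two independent bits to data that alternate between $00$ and $11$. The pseudo-count of $01$ grows linearly, although the data say nothing about a reward proportional to the difference of the bits. Beyond aggregations, then, pointwise optimism fails even for values that are linear in the model's own features.

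## 4 Bounding under- and over-exploration

### 4.1 Confidence one step ahead

An aggregation identifies states, whereas an implicit abstraction identifies distributions. Write $p\sim q$ if $\mathbb E_pf=\mathbb E_qf$ for all $f\in\mathcal V$.

**Definition 2.** Let $\kappa\ge1$ and $\eta\ge0$. The MDP is *$(\kappa,\eta)$-compatible* with $\mathcal P$ and $R$ if, for all distributions $p\sim q$ on $\mathcal X$ and all $E\subseteq\mathcal S$,
$$\mathbb E_{x\sim p}\big[(P(E|x)-\eta)_+\big]\le\kappa\,\mathbb E_{x\sim q}\big[R(E|x)\big].$$

**Lemma 1.** *Compatibility holds if and only if, for every $E\subseteq\mathcal S$, some $f_E\in\mathcal V$ satisfies*
$$(P(E|x)-\eta)_+\le f_E(x)\le\kappa R(E|x)\quad\text{for all }x.\tag{2}$$

The model similarity of Abel et al. (2016) compares rewards and abstract transitions additively. Compatibility ignores rewards and compares ground transitions multiplicatively. In each of the following cases $\eta=0$.

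- **Rooms.** Aggregate states by room. Suppose that, from every pair in a room, a random walk hits each one-step successor of that room within $\ell$ transitions with probability at least $\alpha$. Stopping the walk at a uniformly random time gives $\kappa=\ell/\alpha$. This condition is local, and a random walk may still need exponentially long to cross the whole maze.
- **Linear MDPs.** If $P(s'|x)=\psi(x)^\top m(s')$ and $\mathcal P$ is as in Example 2, then $\kappa=1$ with $R=P$.
- **Distorted linear MDPs.** If $P(s'|x)=w(x,s')\,\psi(x)^\top m(s')$ for an arbitrary $w$ with values in $[1/\lambda,\lambda]$, then $\kappa=\lambda^2$ with $R=P$.

**Theorem 2.**

*(a) If the MDP is $(\kappa,\eta)$-compatible, then for all data, all $x$ and all $E\subseteq\mathcal S$,*
$$P(E|x)\le\eta+4\kappa\sqrt{\frac{1+\sum_{i\le n}R(E|x_i)}{\bar N_n(x)}}.\tag{3}$$

*(b) Conversely, suppose $\mathcal V$ has a basis of rational-valued functions. Let $\tilde N_n(x)>0$ be any quantity that depends on the data only through $n$ and the empirical means of $\mathcal V$, and that always satisfies $\sum_{i\le n}1/\tilde N_n(x_i)\le\Gamma$. If (3) always holds with $\tilde N_n$ in place of $\bar N_n$ and $K$ in place of $4\kappa$, then for every $\alpha>0$ the MDP is $(\kappa',\eta+\alpha)$-compatible with $\kappa'=\max\{1,K^2\Gamma/(4\alpha)\}$.*

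Part (a) rules out under-exploration. A pair with a large pseudo-count is unlikely to lead to a region that dithering from the data rarely reaches. For a count model, $\bar N_n$ meets the conditions of part (b) with $\Gamma=2M+1$. For these models, compatibility is therefore equivalent to (3), up to polynomial factors and the slack $\alpha$.

### 4.2 Prediction gain as a generalization gap

A misspecified model may keep treating a familiar pair as new. Take the log-linear model with a single statistic, equal to $1$ at $x_+$, $-1$ at $x_-$, and $0$ elsewhere. After $n/2$ copies of each of $x_+$ and $x_-$, the fit is uniform, while $\rho_n'(x_+)\ge1/(n+1)$. Thus $\hat N_n(x_+)\le1$ whenever $n+1\le|\mathcal X|/2$.

Random sampling removes this effect for every model.

**Theorem 3.** *Let $x,x_1,x_2,\dots$ be independent draws from any distribution on $\mathcal X$. Let $n$ be independent of them and uniform on $\{m,\dots,2m-1\}$. Then*
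$$\mathbb E\Big[\frac1{\bar N_n(x)}\Big]\le c\,\Big(\frac{B^2D}{m}\Big)^{1/4}.$$

The sampling distribution need not be close to $\mathcal P$, and $\mathcal P$ need not be convex or smooth.

## 5 Exploration in the ground MDP

### 5.1 Arbitrary density models

Given $n$ samples, the *planner* forms the bonus
$$b(x)=\min\Big\{2H,\ \frac{\beta}{\sqrt{\bar N_n(x)}}\Big\}$$
and sets $v_{H+1}=0$. For $h=H,\dots,1$, it fits $g_h\in\mathcal F$ by least squares to the observed reward plus $v_{h+1}(s')$ on the $2n$ recorded transitions. It then sets
$$Q_h=\min\{H,\,g_h+b\},\qquad v_h(s)=\max_aQ_h(s,a),$$
and returns the greedy policy $\pi$. Let $e_h(s)=\max_a|g_h-\mathcal Tv_{h+1}|(s,a)$ be the regression error.

**Proposition 2.** *Let the MDP be $(\kappa,\eta)$-compatible. Suppose that, for some $W\ge4H^2$ and every $h$,*
$$\sum_{i\le n}\mathbb E_{s\sim R(\cdot|x_i)}\big[e_h(s)^2\big]+n\,\mathbb E_{s\sim\mu}\big[e_h(s)^2\big]\le W.\tag{4}$$
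*If $\beta\ge3\kappa\sqrt W\log(en)$, then*
$$V^*-V^\pi\le3H\,\mathbb E_{d^\pi}[b]+4H^2\eta.$$

The algorithm starts from an arbitrary policy $\pi_1$ and runs $J$ phases. In phase $j$:

1. Draw $n$ uniformly from $\{m,\dots,2m-1\}$.
2. Collect $n$ fresh samples, each with a policy drawn uniformly from $\pi_1,\dots,\pi_j$.
3. Let $\pi_{j+1}$ be the planner's output on these samples.

It returns a policy $\hat\pi$ drawn uniformly from $\pi_2,\dots,\pi_{J+1}$.

**Theorem 4.** *Let $\mathcal P$ be any density model of dimension $D$. Suppose that Assumption 1 holds and that the MDP is $(\kappa,\eta)$-compatible. For every $\epsilon\in(0,1)$ there are parameters*
$$\beta=\tilde O\big(\kappa H\sqrt{AL}\big),\qquad J=\Big\lceil\frac{36H^2A\kappa D}{\epsilon}\Big\rceil,\qquad m=\tilde O\Big(B^2D\Big(\frac{HJ\beta}{\epsilon}\Big)^8\Big)$$
*for which the algorithm uses at most $2mJ$ samples and*
$$\mathbb E\big[V^*-V^{\hat\pi}\big]\le\epsilon+16H^2\eta.$$

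The comparison is with the optimal policy of the ground MDP, and $\kappa$ does not appear in the error. Apart from $D$ and $L$, the number of states enters only through its logarithm $B$. The algorithm makes polynomially many calls to maximum likelihood and to least squares, because the bonus is evaluated only at states it encounters.

### 5.2 Count models

The exponents in Theorem 4 are large, and we have not optimized them. For count models a single replay buffer suffices and the rate is much better. The agent collects sample $i$ with $\pi_i$, and lets $\pi_{i+1}$ be the planner's output on the first $i$ samples.

**Theorem 5.** *Let $\mathcal P$ be a count model of size $M$, under the other hypotheses of Theorem 4. For a suitable $\beta=\tilde O(\kappa H\sqrt{A(L+M)})$,*
$$\frac1n\sum_{i=1}^n\mathbb E\big[V^*-V^{\pi_{i+1}}\big]\le\tilde O\Big(\kappa H^2\sqrt{\frac{AM(L+M)}{n}}\Big)+4H^2\eta.$$

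With rooms as cells and tabular ground values, this covers the combination that Taïga et al. (2018) left open, in an episodic form with temporally extended dithering. When $\eta=0$, following each sample with a fixed number of greedy episodes gives regret $\tilde O(T^{2/3})$ over $T$ episodes, at a dithering rate of order $T^{-1/3}$.

### 5.3 Density estimation does not discover the abstraction

One might hope to replace compatibility by accuracy, and let a good density model select the right abstraction from a known list. We show that this is impossible in general.

A *novelty scheme* is any randomized procedure that makes a sequence of adaptive requests. A request names a bonus $b:\mathcal X\to[0,1]$, a step $h\le H$, and a set of steps at which actions are to be uniformly random. A policy for $b$ is run with this dithering, and the scheme observes the pair $x_h$. Up to scaling, the bonuses above are produced in this way, as is any other bonus computed from independently sampled pairs.

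**Theorem 6.** *For every $H\ge2$ there is a family of at most $2^{14H^2}$ MDPs with $A=2$, $\log|\mathcal X|=O(H)$ and $V^*=1$. Each is $(1,0)$-compatible, for $R=P$, with an aggregation of $2H+1$ cells.*

*Draw an MDP uniformly from the family. Let a novelty scheme that knows the family make at most $2^H$ requests, each answered using the myopic policy $s\mapsto\arg\max_ab(s,a)$. With probability at least $1-5H2^{-H}$, the following hold for every request:*

- *the myopic policy maximizes the expected total bonus to within $2H4^{-H}$;*
- *the policy that is run has value at most $2^{1-H}$.*

Thus a planner can optimize every bonus to exponential precision and still fail to explore. This happens even though the state distributions of all policies in the family belong to one density model of dimension $O(H^2)$. The theorem does not apply to methods that learn a representation from transitions.

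## 6 Related Work

Bellemare et al. (2016) related pseudo-counts to information gain and described their asymptotic behaviour. Later work used neural density models (Ostrovski et al., 2017), factored features (Martin et al., 2017) and hashing (Tang et al., 2017). The closest analysis is that of Taïga et al. (2018), from whom we take the notions of implicit abstraction and of under- and over-exploration. Osband et al. (2018) argued by example that density-based bonuses can be misaligned with uncertainty, and Proposition 1 determines when this happens for log-linear models. We know of no earlier published polynomial guarantee for pseudo-counts from a general misspecified model.

Provably efficient bonuses are usually confidence widths of the value class. They require linear structure (Jin et al., 2020) or bounded eluder dimension (Wang et al., 2020). Xie et al. (2023) need only coverability and completeness, but they optimize globally over a version space. By Lemma 3 below, compatible MDPs with $\eta=0$ have bounded coverability. Our contribution is therefore that the pseudo-count bonus learns these MDPs, rather than that they are learnable. Dithering without a bonus was studied by Liu & Brunskill (2018) and Dann et al. (2022).

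Several of our tools have precedents. Sampling from a mixture of past policies follows Agarwal et al. (2020a). Charging an error to the preceding step is the one-step-back argument for low-rank MDPs (Agarwal et al., 2020b; Uehara et al., 2022). Barycentric spanners (Awerbuch & Kleinberg, 2008) were combined with nonnegativity to build policy covers by Mhammedi et al. (2023) and Huang et al. (2023). Theorem 3 adapts the link between uniform convergence and leave-one-out stability (Mukherjee et al., 2006) to the unbounded logarithmic loss. Theorem 6 builds on the rich-observation combination lock (Misra et al., 2020).

### Conclusion

The exploratory value of a density model depends on the directions in which it can move, and on whether those directions control the dynamics. Its accuracy is neither necessary nor sufficient. Dithering turns the resulting one-step-ahead guarantee into data for the value function.

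Our analysis assumes exact likelihood maximization, and for general models it resamples the data in each phase. It does not directly cover the online CTS and PixelCNN models used on Atari. Extending it to such updates remains open.

## References

- Abel, Hershkowitz, Littman (2016). Near optimal behavior via approximate state abstraction. *ICML*.
- Agarwal, Henaff, Kakade, Sun (2020a). PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*.
- Agarwal, Kakade, Krishnamurthy, Sun (2020b). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Bellemare, Srinivasan, Ostrovski, Schaul, Saxton, Munos (2016). Unifying count-based exploration and intrinsic motivation. *NeurIPS*.
- Beygelzimer, Langford, Li, Reyzin, Schapire (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
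- Csiszár, Shields (2004). *Information Theory and Statistics: A Tutorial*.
- Dann, Mansour, Mohri, Sekhari, Sridharan (2022). Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*.
- Devroye, Lugosi (2001). *Combinatorial Methods in Density Estimation*.
- Huang, Chen, Jiang (2023). Reinforcement learning in low-rank MDPs with density features. *ICML*.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Lauritzen (1996). *Graphical Models*.
- Liu, Brunskill (2018). When simple exploration is sample efficient. arXiv:1805.09045.
- Martin, Sasikumar, Everitt, Hutter (2017). Count-based exploration in feature space for reinforcement learning. *IJCAI*.
- Mhammedi, Block, Foster, Rakhlin (2023). Efficient model-free exploration in low-rank MDPs. *NeurIPS*.
- Misra, Henaff, Krishnamurthy, Langford (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*.
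- Mukherjee, Niyogi, Poggio, Rifkin (2006). Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Adv. Comput. Math.*
- Osband, Aslanides, Cassirer (2018). Randomized prior functions for deep reinforcement learning. *NeurIPS*.
- Ostrovski, Bellemare, van den Oord, Munos (2017). Count-based exploration with neural density models. *ICML*.
- Strehl, Littman (2008). An analysis of model-based interval estimation for Markov decision processes. *JCSS*.
- Taïga, Courville, Bellemare (2018). Approximate exploration through state abstraction. arXiv:1808.09819.
- Tang et al. (2017). #Exploration: A study of count-based exploration for deep reinforcement learning. *NeurIPS*.
- Uehara, Zhang, Sun (2022). Representation learning for online and offline RL in low-rank MDPs. *ICLR*.
- Wang, Salakhutdinov, Yang (2020). Reinforcement learning with general value function approximation. *NeurIPS*.
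- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $\mathcal L(q)=\sum_{i\le n}\log q(x_i)$. Let $\rho=\rho_n$, and let $\rho'$ be the fit after adding $x$. Both maximal log-likelihoods are finite, since $\mathcal P$ contains the uniform distribution.

For every $q\in\mathcal P$ we have $\mathcal L(\rho')+\log\rho'(x)\ge\mathcal L(q)+\log q(x)$. Also $\mathcal L(\rho')\le\mathcal L(\rho)$. Hence
$$\log\rho'(x)\ge\log q(x)+\mathcal L(q)-\mathcal L(\rho).\tag{5}$$
Taking $q=\rho$ shows that $G:=G_n(x)\ge0$. Since $e^t-1\le2t$ on $[0,1]$, we also have, for later use,
$$1/\bar N_n(x)\le2\min\{1,G_n(x)\}+1/n.\tag{6}$$

The theorem is trivial if $\bar N_n(x)=1$. Otherwise $\rho(x)>0$ and $1/\bar N_n(x)\ge G+1/n$.

Write $N=N_n(f)$ and $q_t=\rho e^{tf}/Z_t\in\mathcal P$, where $Z_t=\mathbb E_\rho e^{tf}$. The function
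$$\mathcal L(q_t)-\mathcal L(\rho)=tN-n\log Z_t$$
is maximal at $t=0$. Its derivative vanishes there, so $\mathbb E_\rho f=N/n$.

For $t\in(0,1]$, convexity gives $e^{tf}\le1+(e^t-1)f\le1+(t+t^2)f$. Thus $\log Z_t\le(t+t^2)N/n$. Substituting $q_t$ in (5),
$$G\ge tf(x)+tN-(n+1)\log Z_t\ge t\big(f(x)-N/n\big)-2Nt^2.$$
Therefore
$$f(x)\le\frac Nn+\inf_{0<t\le1}\Big(\frac Gt+2Nt\Big)\le\frac Nn+G+\sqrt{8NG}.$$
For the last step, take $t=\sqrt{G/(2N)}$ if $0<G<2N$, take $t=1$ if $G\ge2N$, and let $t\to0$ if $G=0$.

With $w=(1+N)/\bar N_n(x)$, the right side is at most $w+3\sqrt w$. This is at most $4\sqrt w$ when $w\le1$. When $w>1$ the claim is trivial. ∎

### A.2 Proof of Proposition 1

Suppose the model is an aggregation, and let $N$ be the count of the cell of $x$. Theorem 1 gives $1\le16(1+N)/\bar N_n(x)$. Moreover $g(x)^2(1+N)\le1+\sum_ig(x_i)^2$. So statement 1 holds with $K=4$.

For the converse we use a standard fact: two members of the closure of an exponential family on a finite set coincide if they give the same mean to its sufficient statistics (Csiszár & Shields, 2004, Section 3). By A.1, the fit matches the empirical means of $\mathcal V$. By compactness, it is therefore a continuous function of those means.

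Let $\psi(x)\in\mathcal V^*$ be evaluation at $x$. If the distinct values of $\psi$ are linearly independent, then $\mathcal V$ consists of all functions that are constant on the fibres of $\psi$. The model is then an aggregation.

Otherwise, take a minimal linear dependence among distinct values:
$$\sum_{x\in U}\alpha_x\psi(x)=\sum_{x\in U'}\alpha_x\psi(x),\qquad\alpha_x>0,\quad U\cap U'=\emptyset.$$
Since $\mathcal V$ contains the constants, both sides have the same total weight. Hence both sets are nonempty, and they are not both singletons. Say $|U'|\ge2$, and pick $x^*\in U'$. By minimality, $\psi$ is independent on $U\cup\{x^*\}$. So some $g\in\mathcal V$ with $\|g\|_\infty\le1$ vanishes on $U$ but not at $x^*$.

Let the data consist of $k$ copies of each point of $U$. The fit $\rho$ does not depend on $k$ and is positive on $U$. The identity
$$\prod_{x\in U}\rho(x)^{\alpha_x}=\prod_{x\in U'}\rho(x)^{\alpha_x}$$
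holds for tilts of the uniform distribution, and hence on their closure. So $\rho(x^*)>0$.

As $k\to\infty$, continuity gives $\rho'_n(x^*)\to\rho(x^*)$, and thus $\bar N_n(x^*)\to\infty$. Since $\sum_ig(x_i)^2=0$, statement 1 fails. ∎

### A.3 Proofs of Lemma 1 and Theorem 2

*Lemma 1.* By Farkas' lemma, some $f\in\mathcal V$ satisfies $l\le f\le u$ if and only if $\langle p,l\rangle\le\langle q,u\rangle$ for all nonnegative vectors $p,q$ with $p-q\perp\mathcal V$. Such $p$ and $q$ have equal mass, so they can be normalized to distributions. Apply this with $l=(P(E|\cdot)-\eta)_+$ and $u=\kappa R(E|\cdot)$. ∎

*Theorem 2(a).* By (2), $f_E/\kappa$ is a soft cell whose count is at most $\sum_iR(E|x_i)$. Apply Theorem 1 and use $P(E|x)\le\eta+f_E(x)$.

*Theorem 2(b).* The cone $\{(p,q)\ge0:p-q\perp\mathcal V\}$ is rational and polyhedral. It therefore suffices to check Definition 2 at its nonzero integer points.

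For such a point and an integer $k\ge1$, regard $kp$ and $kq$ as data sets. They have the same size and the same means, and hence the same function $\tilde N$. Put $w=\sum_xq(x)R(E|x)$. Apply the assumed inequality to the data $kq$, and use $K\sqrt z\le\alpha+K^2z/(4\alpha)$:
$$(P(E|x)-\eta-\alpha)_+\le\frac{K^2(1+kw)}{4\alpha\,\tilde N(x)}.$$
Summing over the points of the data set $kp$ gives
$$k\sum_xp(x)\,(P(E|x)-\eta-\alpha)_+\le\frac{K^2\Gamma(1+kw)}{4\alpha}.$$
Divide by $k$ and let $k\to\infty$. ∎

For a count model, (1) and (6) give $\sum_{i\le n}1/\bar N_n(x_i)\le2M+1$, as stated after the theorem.

### A.4 Proof of Theorem 3

We use the VC inequality: for a class of sets of VC dimension $D$ and $n$ independent samples, the expected largest difference between empirical and true probabilities is at most $c\sqrt{D/n}$ (Devroye & Lugosi, 2001).

Fix a threshold $u$. For deterministic $n$, define
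$$p_n=\Pr[\rho_n(x)\ge u],\qquad q_n=\Pr[\rho_n(x_n)\ge u].$$
The fit is symmetric in the data, so $q_n$ is the expected empirical measure of $\{\rho_n\ge u\}$. Hence $q_n\le p_n+c\sqrt{D/n}$.

We have $\rho'_n(x)\ge\rho_n(x)$, and $\rho'_n(x)$ has the law of $\rho_{n+1}(x_{n+1})$. Therefore
$$\Pr[\rho_n(x)<u\le\rho'_n(x)]=q_{n+1}-p_n\le p_{n+1}-p_n+c\sqrt{D/n}.$$
When we average over $n\in\{m,\dots,2m-1\}$, the differences telescope. So for random $n$ this probability is at most $\Delta:=c\sqrt{D/m}$, with a larger $c$.

Fix $\tau>0$. If $\rho_n'(x)\ge e^{-\tau}$, the set of $t\in[0,\tau+1]$ with $\rho_n(x)<e^{-t}\le\rho'_n(x)$ has length at least $\min\{1,G_n(x)\}$. Integrating over $t$,
$$\mathbb E\min\{1,G_n(x)\}\le(\tau+1)\Delta+\Pr[\rho'_n(x)<e^{-\tau}].$$

By symmetry, $\mathbb E[-\log\rho'_n(x)]$ is the expected average training loss of a maximum-likelihood fit. This is at most the loss of the uniform distribution, which is at most $B$. Markov's inequality bounds the last probability by $B/\tau$.

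If $\Delta\le1$, take $\tau=\sqrt{B/\Delta}$ to obtain $\mathbb E\min\{1,G_n(x)\}\le3\sqrt{B\Delta}$, and conclude with (6). If $\Delta>1$ the claim is trivial. ∎

### A.5 Proof of Proposition 2

*The bonus bounds the next error.* The function $e_h$ takes values in $[0,2H]$. For $t\in(0,2H]$ let $E_t=\{s:e_h(s)>t\}$. By (4) and $W\ge4H^2$,
$$1+\sum_iR(E_t|x_i)\le2W/t^2.$$
Put $t_0=2H/\sqrt n$, so that $t_0\le\sqrt{W/\bar N_n(x)}$. Theorem 2(a) gives
$$Pe_h(x)=\int_0^{2H}P(E_t|x)\,dt\le t_0+2H\eta+4\kappa\sqrt{\frac{2W}{\bar N_n(x)}}\,\log\frac{2H}{t_0}\le2H\eta+\frac{\beta}{\sqrt{\bar N_n(x)}}.$$
Also $\mathbb E_\mu e_h\le\sqrt{W/n}$ by (4). Since $e_h\le2H$ and $\bar N_n\le n$, we obtain
$$Pe_h\le b+2H\eta,\qquad\mathbb E_\mu e_h\le b_{\min}:=\min_xb(x).\tag{7}$$

*Lower bound on $v_1$.* We show by backward induction that
$$v_h\ge V_h^*-e_h-2H\eta(H-h).$$
It suffices to prove $\mathcal Tv_{h+1}+b\ge Q_h^*-2H\eta(H-h)$, because $g_h\ge\mathcal Tv_{h+1}-e_h$ and $Q_h^*\le H$. For $h=H$ this holds since $\mathcal Tv_{H+1}=Q_H^*$. For $h<H$, the induction hypothesis gives
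$$\mathcal Tv_{h+1}\ge Q_h^*-Pe_{h+1}-2H\eta(H-h-1),$$
and (7) completes the step. Averaging over $\mu$,
$$V^*-\mathbb E_\mu v_1\le b_{\min}+2H^2\eta.$$

*Upper bound on $v_1$.* Along a trajectory $(s_h,a_h)$ of $\pi$,
$$v_h(s_h)\le\mathcal Tv_{h+1}(s_h,a_h)+e_h(s_h)+b(s_h,a_h).$$
Take expectations and sum over $h$. By (7), $\mathbb E\,e_h(s_h)\le\mathbb E\,b(s_{h-1},a_{h-1})+2H\eta$ for $h\ge2$, and $\mathbb E\,e_1(s_1)\le b_{\min}\le\mathbb E\,b(s_H,a_H)$. Thus
$$\mathbb E_\mu v_1-V^\pi\le2H\,\mathbb E_{d^\pi}b+2H^2\eta.$$
Add the two bounds and use $b_{\min}\le H\,\mathbb E_{d^\pi}b$. ∎

### A.6 Proofs of Theorems 4 and 5

The first lemma is the standard least-squares bound.

**Lemma 2.** *Under Assumption 1, fix $n$ and a bonus $b$. The pairs $x_i$ may be fixed, or chosen adaptively from earlier samples. With probability at least $1-\delta$, the planner run with $b$ satisfies (4) for every $h$, with*
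$$W=cAH^2\big(L\log(eHn)+\log(1/\delta)\big).$$

*Proof.* We use Freedman's inequality in the following form (Beygelzimer et al., 2011). If the martingale differences $Y_k$ are at most $1/\lambda$, then with probability at least $1-\delta'$,
$$\sum_kY_k\le\lambda\sum_k\mathbb E_kY_k^2+\frac{\log(1/\delta')}{\lambda},$$
where $\mathbb E_k$ denotes expectation given the past.

Fix $g\in\mathcal F$ and a function $v$ as in Assumption 1. For the $k$-th recorded transition $(y_k,r_k,s_k')$, put $t_k=r_k+v(s'_k)$ and
$$Z_k=(g(y_k)-t_k)^2-(\mathcal Tv(y_k)-t_k)^2.$$
Here the past includes the pair $x_i$ of the current sample. Then $|Z_k|\le4H^2$, $\mathbb E_kZ_k=\mathbb E_k(g-\mathcal Tv)^2(y_k)$, and $\mathbb E_kZ_k^2\le16H^2\,\mathbb E_kZ_k$. Taking $Y_k=\mathbb E_kZ_k-Z_k$ and $\lambda=1/(32H^2)$ gives
$$\sum_k\mathbb E_kZ_k\le2\sum_kZ_k+64H^2\log(1/\delta').$$

Take a union bound over a $(1/n)$-net of $\mathcal F$, both for $g$ and for the function defining $v$, and include $v=0$. Rounding to the net changes each side by $O(H)$. For the least-squares fit, $\sum_kZ_k\le0$ because $\mathcal Tv\in\mathcal F$. Finally, a maximum of squares over actions is at most $A$ times their average. ∎

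**Lemma 3.** *If the MDP is $(\kappa,\eta)$-compatible, then any policies $\pi_1,\dots,\pi_K$ satisfy*
$$\sum_x\max_jd^{\pi_j}(x)\le K\eta+2A\kappa D.$$

*Proof.* Let $d=\dim\mathcal V$. Choose $z_1,\dots,z_d\in\mathcal X$ to maximize the absolute determinant of a basis of $\mathcal V$ evaluated at these points. By Cramer's rule, evaluation at any $x$ is a combination of the evaluations at the $z_k$ with coefficients in $[-1,1]$. So every nonnegative $f\in\mathcal V$ satisfies $\max f\le\sum_kf(z_k)$.

Assign each pair $x$ to an index $j$ that maximizes $d^{\pi_j}(x)$. Let $E_j$ be the set of states having a pair assigned to $j$. Each state lies in at most $A$ of these sets.

At any step and under any policy, the state lies in $E_j$ with probability at most $\mu(E_j)+\max_xP(E_j|x)$. By (2), the sum in the lemma is therefore at most
$$\sum_j\Big(\mu(E_j)+\eta+\kappa\sum_{k\le d}R(E_j|z_k)\Big)\le A+K\eta+A\kappa d.$$
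Conclude using $1\le d\le D$ and $\kappa\ge1$. ∎

*Proof of Theorem 4.* Let $\delta=\epsilon/(3H)$. Take $W$ from Lemma 2 at sample size $2m$, and set $\beta=3\kappa\sqrt W\log(2em)$. Write $d_j=d^{\pi_j}$ and $\nu_j=\frac1j\sum_{i\le j}d_i$, and let $b_j$ be the bonus of phase $j$.

Condition on the earlier phases, on $n$, and on the pairs $x_1,\dots,x_n$ of phase $j$. This fixes $b_j$. By the Markov property, the recorded transitions remain independent with their prescribed laws. Lemma 2 and Proposition 2 then give
$$\mathbb E\big[V^*-V^{\pi_{j+1}}\big]\le3H\,\mathbb E\big[\mathbb E_{d_{j+1}}b_j\big]+4H^2\eta+H\delta.\tag{8}$$

Given only the earlier phases, the pairs of phase $j$ are independent draws from $\nu_j$. Theorem 3 and Jensen's inequality give
$$\mathbb E\big[\mathbb E_{\nu_j}b_j\big]\le\beta\xi,\qquad\xi:=c\,(B^2D/m)^{1/8}.$$

Pointwise,
$$d_{j+1}\le\Big(\max_{i\le j+1}d_i-\max_{i\le j}d_i\Big)+j\nu_j.$$
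Multiply by $b_j$, use $b_j\le2H$ in the first term, and sum over pairs and phases. The first term telescopes, so Lemma 3 with $K=J+1\le2J$ yields
$$\frac1J\sum_{j=1}^J\mathbb E\big[\mathbb E_{d_{j+1}}b_j\big]\le4H\eta+\frac{4HA\kappa D}J+J\beta\xi.$$
Substituting in (8),
$$\mathbb E\big[V^*-V^{\hat\pi}\big]\le16H^2\eta+\frac{12H^2A\kappa D}J+3HJ\beta\xi+H\delta.$$

The second and fourth terms are each at most $\epsilon/3$. So is the third, once $m\ge cB^2D(HJ\beta/\epsilon)^8$. Since $\beta$ grows only polylogarithmically with $m$, this holds for an $m$ of the stated size. ∎

*Proof of Theorem 5.* The bonus is determined by the sample size and the $M$ counts. At most $(n+1)^{M+1}$ such combinations can occur. Apply Lemma 2 to each of them and take a union bound. With probability at least $1-1/n$, inequality (4) holds at every call of the planner, with $W=cAH^2(L+M)\log(eHn)$. Set $\beta=3\kappa\sqrt W\log(en)$.

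For the analysis, draw one extra pair $x_{n+1}$. Given the first $i$ samples, $x_{i+1}$ has law $d^{\pi_{i+1}}$. By (1) and (6), every sequence of pairs satisfies
$$\sum_{i=1}^n\frac1{\bar N_i(x_{i+1})}\le\sum_{i=1}^n\frac1i+2M\Big(1+\sum_{k=1}^n\frac1k\Big)\le5M\log(en).$$
By Proposition 2 and the Cauchy–Schwarz inequality, the average expected suboptimality is at most
$$3H\beta\sqrt{\frac{5M\log(en)}n}+4H^2\eta+\frac Hn.\qquad∎$$

### A.7 Proof of Theorem 6

*The family.* Let $\mathbb F$ be the field with $2^{7H}$ elements, identified with bit strings. The states are the pairs $(h,z)$ with $1\le h\le H$ and $z\in\mathbb F$, together with an absorbing state entered after step $H$. An MDP is specified by one affine bijection $u_h$ of $\mathbb F$ for each layer, so there are at most $2^{14H^2}$ of them.

The state $(h,z)$ is *alive* if the first $h-1$ bits of $u_h(z)$ are zero, and *dead* otherwise. The *correct* action at an alive state is bit $h$ of $u_h(z)$.

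The initial state is uniform on layer 1. For $h<H$, the correct action at an alive state leads to a uniformly random alive state of layer $h+1$. Every other pair leads to a uniformly random dead state of that layer. The only reward is 1, for the correct action at an alive state of layer $H$.

Thus $V^*=1$. Transitions are constant on two cells per layer and on one absorbing cell, which gives the stated compatibility. Under any policy, the state at step $h$ is a mixture of the uniform distributions on the alive and dead sets. Over the whole family, the resulting state distributions have $2^{O(H^2)}$ superlevel sets, which gives the dimension bound stated after the theorem.

*A fixed bonus.* Let $\xi=4^{-H}$. A uniformly random affine bijection maps two distinct points to a uniformly random pair of distinct points. So for a fixed $g:\mathbb F\to[0,1]$ and a fixed set $U$ with $|U|\ge2^{6H}$, the average of $g$ over $u_h^{-1}(U)$ is unbiased and has variance at most $2^{-6H}$. By Chebyshev's inequality, it is within $\xi$ of the mean of $g$ except with probability $\xi$.

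Fix a bonus $b$. Let $\pi$ be its myopic policy, with a fixed rule for ties, and let $v(s)=\max_ab(s,a)$. Call $b$ *good* if, in every layer, each of the following averages is within $\xi$ of the average of the same function over the whole layer:

- the average of $v$ over the alive states, and over the dead states if there are any;
- for each action $a$, the average of $\mathbf 1\{\pi=a\}$ over the alive states whose correct action is $a$.

All these sets have at least $2^{6H}$ elements. Hence $b$ is good except with probability $4H\xi$.

Suppose $b$ is good, and let $\bar v_h$ be the mean of $v$ on layer $h$. Every policy collects an expected bonus of at most $\sum_h(\bar v_h+\xi)$, and $\pi$ collects at least $\sum_h(\bar v_h-\xi)$. This is the first claim.

Each action is correct at exactly half of the alive states. So from a uniformly random alive state, $\pi$ acts correctly with probability $\frac12\pm\xi$, and a random action does so with probability $\frac12$. Under the requested dithering, the value is therefore at most $2^{-H}+H\xi\le2^{1-H}$. This is the second claim.

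For the same reason, the probability of being alive at step $h$ is within $H\xi$ of $2^{1-h}$, which is the fraction of alive states. Hence the state at step $h$ is within total variation $H\xi$ of uniform on its layer.

*Adaptive requests.* Consider an ideal run in which each request is answered with a uniformly random state of the requested layer, together with the myopic or random action as requested. This run is independent of the MDP. All its bonuses are therefore good except with probability $2^H\cdot4H\xi$.

Couple the real run to the ideal one, request by request. As long as the runs agree and the current bonus is good, the next answers differ with probability at most $H\xi$. So, except with probability $2^H\cdot5H\xi=5H2^{-H}$, the two runs coincide and every requested bonus is good. ∎
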